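# Strong Convergence of a Projected Gradient Method for Pseudoconvex and Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Yao proved that a projected gradient method converges strongly in Hilbert space to the minimizer selected by a strongly monotone variational inequality, provided that the objective is convex with Lipschitz gradient. We reach the same conclusion, with one projection per step instead of two, for every continuously differentiable pseudoconvex objective that attains its minimum. Their parameter conditions suffice when the gradient is Lipschitz, and a backtracking rule covers merely continuous gradients. No weak or uniform continuity of the gradient is needed. If the objective is only quasiconvex and the selecting operator is a gradient, the iterates converge strongly to a stationary point. Examples show that these restrictions cannot be dropped and that the two-projection method fails for pseudoconvex objectives.

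## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We consider the problem

$$\min_{x\in C} f(x), \tag{1.1}$$

where $f$ is continuously differentiable and the solution set $S$ is nonempty. The basic projected gradient iteration [1] is

$$x_{n+1}=P_C(x_n-\gamma\nabla f(x_n)),\quad n\ge0. \tag{1.2}$$

For convex $f$ with $L$-Lipschitz gradient and $\gamma\in(0,2/L)$, it converges weakly but not always strongly. Xu [2] obtained strong convergence for the regularized iteration

$$x_{n+1}=P_C\big(x_n-\gamma_n(\nabla f(x_n)+\theta_nx_n)\big),\quad n\ge0, \tag{1.3}$$

and his parameter conditions were relaxed in [3, 4]. Fan and Yao [5] studied

$$x_{n+1}=P_C(I-\theta_nF)P_C(I-\gamma\nabla f)x_n,\quad n\ge0. \tag{1.4}$$

Here $F=B-\sigma A$, where $B$ is a bounded self-adjoint operator that is strongly positive with coefficient $\alpha$, $A$ is a $\rho$-contraction, $\sigma>0$ and $\sigma\rho<\alpha$. In particular, $F$ is strongly monotone and Lipschitz. Their main theorem assumes that $f$ is convex, $\nabla f$ is $L$-Lipschitz, $\gamma\in(0,2/L)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. It states that $\{x_n\}$ converges strongly to the solution of

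$$\tilde x\in S,\qquad \langle F\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in S. \tag{1.5}$$

Later strong convergence results include the splitting methods of Boţ, Csetnek and Meier [6] and the accelerated method of Shehu [7]. Applied to (1.1), both still require convexity and a Lipschitz gradient. Bello Cruz and de Oliveira [8] treat convex functions whose gradient is uniformly continuous on bounded sets, using an additional projection that involves two half-spaces.

For nonconvex $f$, two lines of work are closest to ours. Kiwiel and Murty [9] and Wang and Xiu [10] proved convergence of gradient and projected gradient methods for quasiconvex and pseudoconvex functions in $\mathbb R^d$, without selecting a solution. In Hilbert space, one can apply extragradient methods for pseudomonotone variational inequalities; see Vuong [11] for weak convergence and Thong and Hieu [12] for strong convergence with selection. These results assume that the operator is Lipschitz and sequentially weakly continuous. The latter hypothesis ensures that weak limits of approximately stationary points are solutions. That property can fail even for a pseudoconvex polynomial (Example 3.15).

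In this paper we study the one-projection iteration

$$x_{n+1}=P_C\big(x_n-\gamma_n(\nabla f(x_n)+\theta_nFx_n)\big),\quad n\ge0, \tag{1.6}$$

for an arbitrary strongly monotone Lipschitz operator $F$. If $\nabla f$ is Lipschitz, the parameters may be chosen as in [5]. If $\nabla f$ is merely continuous, they are chosen by an explicit backtracking rule. We prove the following.

* If $f$ is pseudoconvex, then $\{x_n\}$ converges strongly to the solution of (1.5) (Theorem 3.3). No larger class of continuously differentiable functions has this property on all constraint sets (Proposition 3.12).
* If $f$ is quasiconvex and $F$ is a gradient, then $\{x_n\}$ converges strongly to a stationary point (Theorem 3.4). If $F$ is not a gradient, the iterates can diverge, even in $\mathbb R^2$ (Example 3.14).

The passage from (1.4) to (1.6) is needed: for a linear-fractional objective, (1.4) can miss the solution of (1.5) from every starting point (Example 3.13).

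Iteration (1.6) itself is not new. It is the iterative regularization method of Bakushinskii and Polyak [13], and Solodov [14] combined it with a line search for convex bilevel problems in $\mathbb R^d$. We also borrow three devices. The decrease of $f$ compensates for the lack of Fejér monotonicity, as in [9, 10]. The line search has an additive slack, as in Nesterov's universal methods [15]. One step in the quasiconvex case is a form of Struwe's monotonicity trick [16].

The new ingredient is a substitute for the demiclosedness principle. We show that $f(x_n)$ can rise through a level only slowly. During such a rise, the iterates approach in norm the solution of a variational inequality on the corresponding sublevel set, and that solution must be stationary.

## 2. Preliminaries

Throughout, $f$ is Fréchet differentiable on an open set containing $C$, and $\nabla f$ is continuous on $C$. A point $x\in C$ is *stationary* if

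$$\langle\nabla f(x),z-x\rangle\ge0\quad\forall z\in C. \tag{2.1}$$

Every local minimizer of $f$ on $C$ is stationary. The function $f$ is *quasiconvex* on $C$ if every sublevel set

$$C_c=\{x\in C: f(x)\le c\}$$

is convex. It is *pseudoconvex* on $C$ if, for $x,z\in C$,

$$f(z)<f(x)\ \Longrightarrow\ \langle\nabla f(x),z-x\rangle<0. \tag{2.2}$$

Differentiable convex functions are pseudoconvex, and so are their quotients by positive affine functions.

**Proposition 2.1** (see [17, Chapter 9]).

1. *If $f$ is pseudoconvex, then it is quasiconvex and every stationary point is a minimizer.*
2. *If $f$ is quasiconvex, $x,z\in C$ and $f(z)\le f(x)$, then $\langle\nabla f(x),z-x\rangle\le0$.*

These statements concern restrictions of $f$ to segments, so they hold in any Hilbert space. For quasiconvex $f$, the sets $C_c$ are closed and convex, so $f$ is weakly lower semicontinuous on $C$.

An operator $F:C\to H$ is *$\eta$-strongly monotone*, where $\eta>0$, if

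$$\langle Fx,z-x\rangle\le-\eta\|x-z\|^2+\langle Fz,z-x\rangle\quad\forall x,z\in C. \tag{2.3}$$

The metric projection onto $C$ satisfies

$$\langle x-P_Cx,z-P_Cx\rangle\le0\quad\forall x\in H,\ z\in C. \tag{2.4}$$

We shall use the following standard facts.

**Lemma 2.2.** *Let $F:C\to H$ be $\eta$-strongly monotone and $\kappa$-Lipschitz, and let $D\subset C$ be nonempty, closed and convex. There is a unique $q\in D$ such that $\langle Fq,z-q\rangle\ge0$ for all $z\in D$. If $F=\nabla g$, then $q$ is the unique minimizer of $g$ on $D$, and*

$$\langle Fx,z-x\rangle\le g(z)-g(x)-\frac\eta2\|x-z\|^2\quad\forall x,z\in C. \tag{2.5}$$

Indeed, $q$ is the fixed point of the contraction $P_D(I-\eta\kappa^{-2}F)$, and (2.5) follows by integration along a segment. When $D=C_c$, we denote this point by $q(c)$.

## 3. Main Results

We assume that $S\ne\emptyset$ and that $F:C\to H$ is $\eta$-strongly monotone and Lipschitz. The operator $B-\sigma A$ of [5] is a special case, with $\eta=\alpha-\sigma\rho$.

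**Algorithm 3.1.** Choose $x_0\in C$ and set

$$x_{n+1}=P_C\big(x_n-\gamma_n(\nabla f(x_n)+\theta_nFx_n)\big),\quad n\ge0, \tag{3.1}$$

where $\theta_n\ge0$ and $0<\gamma_n\le\bar\gamma$ for some constant $\bar\gamma$. The parameters are required to satisfy

$$\theta_n\to0,\qquad \sum_{n=0}^\infty\gamma_n\theta_n=\infty, \tag{C1}$$

and, for a fixed $\beta\in(0,1)$ and all $n$,

$$f(x_{n+1})\le f(x_n)+\langle\nabla f(x_n),x_{n+1}-x_n\rangle+\frac\beta{\gamma_n}\|x_{n+1}-x_n\|^2+\gamma_n\theta_n^2. \tag{C2}$$

**Remark 3.2.** For quasiconvex $f$, each of the following rules guarantees (C1) and (C2), as Proposition 3.6 shows.

*Rule I (constant step).* If $\nabla f$ is $L$-Lipschitz on $C$, take $\gamma_n=\gamma\in(0,2/L)$ and any $\theta_n\ge0$ with $\theta_n\to0$ and $\sum\theta_n=\infty$.

*Rule II (backtracking).* Fix $\beta\in(0,1)$ and $\bar\gamma>0$. Put $\theta_n=(1+\sum_{k<n}\gamma_k)^{-1}$, and let $\gamma_n$ be the largest of $\bar\gamma,\bar\gamma/2,\bar\gamma/4,\dots$ for which the point (3.1) satisfies (C2). This rule needs no regularity beyond continuity of $\nabla f$.

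**Theorem 3.3.** *Let $f$ be pseudoconvex on $C$, and let $\{x_n\}$ be generated by Algorithm 3.1, for instance with Rule I or Rule II. Then $\{x_n\}$ converges strongly to the unique minimizer $\tilde x$ that solves (1.5).*

**Theorem 3.4.** *Let $f$ be quasiconvex on $C$, and suppose that $F=\nabla g$ for a differentiable function $g$. Let $\{x_n\}$ be generated by Algorithm 3.1, for instance with Rule I or Rule II. Then $\{x_n\}$ converges strongly to a stationary point $\bar x$, and*

$$g(\bar x)<g(z)\quad\text{for every }z\in C\text{ with }f(z)<f(\bar x). \tag{3.2}$$

*If $\bar x\in S$, then $\bar x$ solves (1.5).*

We first establish several auxiliary results. Until the end of the proof of Theorem 3.4, $f$ is quasiconvex and normalized so that $\min_Cf=0$. We write

$$f_n=f(x_n),\qquad a_n=\gamma_n\theta_n,\qquad e_n=\theta_n\Big(1+\frac{\|Fx_n\|^2}{2(1-\beta)}\Big),\qquad K=\frac{4\bar\gamma}{1-\beta},$$

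$$h_n=\nabla f(x_n)+\theta_nFx_n,\qquad D_n=\langle h_n,x_n-x_{n+1}\rangle .$$

The letter $M$ denotes a constant that may change from one argument to the next.

**Lemma 3.5.** *Suppose that (C2) holds. Then*

$$\|x_{n+1}-x_n\|^2\le\gamma_nD_n,\qquad f_{n+1}+\frac{1-\beta}2D_n\le f_n+a_ne_n. \tag{3.3}$$

*Moreover, for all $z\in C$ and $\Lambda\ge K$,*

$$\begin{aligned}\|x_{n+1}-z\|^2+\Lambda f_{n+1}\le{}&\|x_n-z\|^2+\Lambda f_n+2\gamma_n\langle\nabla f(x_n),z-x_n\rangle\\&+a_n\big(2\langle Fx_n,z-x_n\rangle+\Lambda e_n\big).\end{aligned} \tag{3.4}$$

*The term containing $\nabla f(x_n)$ may be omitted whenever $f(z)\le f_n$.*

*Proof.* Put $\Delta=x_{n+1}-x_n$. By (2.4),

$$\langle\Delta,x_{n+1}-z\rangle\le\gamma_n\langle h_n,z-x_{n+1}\rangle .$$

Taking $z=x_n$ gives the first inequality of (3.3). For general $z$ we obtain

$$\|x_{n+1}-z\|^2-\|x_n-z\|^2\le2\langle\Delta,x_{n+1}-z\rangle\le2\gamma_n\langle h_n,z-x_n\rangle+2\gamma_nD_n. \tag{3.5}$$

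By (C2),

$$f_{n+1}-f_n\le-(1-\beta)D_n+\theta_n\|Fx_n\|\|\Delta\|+\gamma_n\theta_n^2 .$$

Since $\|\Delta\|^2\le\gamma_nD_n$, Young's inequality gives

$$\theta_n\|Fx_n\|\|\Delta\|\le\frac{1-\beta}{2}D_n+\frac{\gamma_n\theta_n^2\|Fx_n\|^2}{2(1-\beta)} .$$

This proves the second inequality of (3.3). Hence $2\gamma_nD_n\le\Lambda(f_n-f_{n+1}+a_ne_n)$, and (3.5) yields (3.4). The last assertion is Proposition 2.1(2). $\square$

**Proposition 3.6.** *Rules I and II are well defined and satisfy (C1) and (C2).*

*Proof.* For Rule I, (C1) is immediate, and (C2) follows from the descent lemma with $\beta=\gamma L/2$.

Consider Rule II. Fix $\bar x\in C$ and $\bar\theta\in(0,1]$. Choose $r>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le2\sqrt\beta\,\bar\theta$ for all $x,y\in C$ within distance $2r$ of $\bar x$. For such $x,y$, and for all $\gamma>0$ and $\theta\ge\bar\theta$,

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le2\sqrt\beta\,\bar\theta\|y-x\|\le\frac\beta\gamma\|y-x\|^2+\gamma\theta^2 .$$

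Both $\nabla f$ and $F$ are bounded on this neighbourhood. Hence there is $\gamma^*>0$ with the following property: if $\|x_n-\bar x\|\le r$ and $\theta_n\in[\bar\theta,1]$, then every trial step $\gamma\le\gamma^*$ moves $x_n$ by at most $r$ and satisfies (C2). Taking $\bar x=x_n$ and $\bar\theta=\theta_n$ shows that each backtracking search terminates.

Suppose that $\sum\gamma_n<\infty$, so that $\bar\theta:=\inf\theta_n>0$. Take $p\in S$ and put $u_n=1+\|x_n-p\|^2+Kf_n$. By (3.4) and the Lipschitz continuity of $F$, we have $u_{n+1}\le(1+M\gamma_n)u_n$. Thus $\{x_n\}$ is bounded and $\sum a_ne_n<\infty$. By (3.3), $\sum D_n<\infty$, and therefore

$$\sum\|x_{n+1}-x_n\|\le\sum\sqrt{\gamma_nD_n}<\infty .$$

So $x_n$ converges strongly to some $\bar x\in C$. The preceding paragraph then gives $\gamma_n\ge\min\{\bar\gamma,\gamma^*/2\}$ for large $n$, a contradiction.

Consequently $t_n=1+\sum_{k<n}\gamma_k\to\infty$ and $\theta_n\to0$. Finally, $\gamma_n\theta_n=(t_{n+1}-t_n)/t_n\ge\log(t_{n+1}/t_n)$, so $\sum\gamma_n\theta_n=\infty$. $\square$

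From now on, (C1) and (C2) are in force. In particular, $a_n\to0$ and $\sum a_n=\infty$. The next proof uses two energy functions because $f$ need not be bounded on bounded sets.

**Lemma 3.7.** *The sequences $\{x_n\}$ and $\{f_n\}$ are bounded. Consequently, $e_n\to0$.*

*Proof.* Let $p\in S$, and let $w$ be the point given by Lemma 2.2 for $D=C$. Put

$$V_n=\|x_n-p\|^2+Kf_n,\qquad W_n=\|x_n-w\|^2+4Kf_n,\qquad \ell=f(w)+1 .$$

For $z\in\{p,w\}$ we have $e_n\le M\theta_n(1+\|x_n-z\|^2)$. By (2.3),

$$\langle Fx_n,w-x_n\rangle\le-\eta\|x_n-w\|^2,\qquad \langle Fx_n,p-x_n\rangle\le-\eta\|x_n-p\|^2+\|Fp\|\|x_n-p\| .$$

By continuity of $f$, there is $r>0$ such that $f_n>\ell$ implies $\|x_n-w\|\ge r$. Since $\theta_n\to0$, Lemma 3.5 provides $R>0$ and $N$ such that, for $n\ge N$:

* (a) $W_{n+1}\le W_n$ whenever $f_n>\ell$;
* (b) $Kf_{n+1}\le Kf_n+\frac14(1+\|x_n-p\|^2)$;
* (c) $V_{n+1}\le V_n+\eta a_n(R-\|x_n-p\|^2)$, and $\eta a_nR\le1$.

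Fix $N'>N$ and let $Q=\max_{N\le k\le N'}\|x_k-p\|^2$. Suppose that $N\le k\le N'$ and $f_k>\ell$. Let $m\ge N$ be the least index such that $f_i>\ell$ for all $m\le i\le k$. By (a), $W_k\le W_m$, so

$$Kf_k\le Kf_m+\tfrac14\|x_m-w\|^2\le Kf_m+\tfrac12Q+\tfrac12\|p-w\|^2 .$$

Either $m=N$, or (b) gives $Kf_m\le K\ell+\frac14(1+Q)$. Therefore

$$Kf_k\le M_1+\tfrac34Q\quad\text{for all }N\le k\le N',$$

with $M_1$ independent of $N'$.

Let $N\le k<N'$. By (c), either $V_{k+1}\le V_k$, or $\|x_k-p\|^2<R$ and $V_{k+1}\le R+Kf_k+1$. It follows that

$$Q\le\max\{V_N,\ R+1+M_1+\tfrac34Q\}.$$

Thus $Q$ is bounded independently of $N'$, and the same holds for $f_k$. $\square$

By *windows* we mean a sequence of integer intervals $[m_j,n_j]$ with $m_j\to\infty$. Their *lengths* are

$$\tau_j=\sum_{m_j\le k<n_j}a_k .$$

The windows have *level* $c$ if $\max_{m_j\le k\le n_j}|f_k-c|\to0$. The symbol $o(1)$ refers to $j\to\infty$, uniformly for $k$ in the $j$th window.

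Since $\sum a_k=\infty$, there are windows with $n_j=j$ and $\tau_j\to\infty$. We call them *standard windows*.

**Lemma 3.8.**

1. *Consider windows of level $c$, and let $z\in C$, $\lambda>0$ and $b\ge0$. Suppose that, for large $j$ and $m_j\le k<n_j$,*
$$f(z)\le f_k,\qquad\langle Fx_k,z-x_k\rangle\le-\lambda\|x_k-z\|^2+b+o(1).$$
*Then*
$$\|x_{n_j}-z\|^2\le \exp(-2\lambda\tau_j)\,\|x_{m_j}-z\|^2+\frac b\lambda+o(1). \tag{3.6}$$

2. *If $\|x_k-\bar x\|=o(1)$ on windows with $\tau_j\ge1$, then $\bar x$ is stationary.*

*Proof.* (1) On the $j$th window put

$$u_k=\|x_k-z\|^2+K\Big(f_k-\min_{m_j\le i\le n_j}f_i\Big).$$

Then $u_k\ge0$ and $u_k=\|x_k-z\|^2+o(1)$. By (3.4),

$$u_{k+1}\le(1-2\lambda a_k)u_k+2\lambda a_k\big(b/\lambda+o(1)\big).$$

Since $2\lambda a_k\le1$ for large $j$, iteration gives (3.6).

(2) Suppose that $\langle\nabla f(\bar x),z-\bar x\rangle=-\delta<0$ for some $z\in C$. The gradient is continuous at $\bar x$, and $a_k/\gamma_k\to0$. By (3.4), for large $j$ the bounded quantity $\|x_k-z\|^2+Kf_k$ therefore decreases by at least $\delta\gamma_k$ at each step of the window. This is impossible, because

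$$\sum_{m_j\le k<n_j}\gamma_k\ge\frac{\tau_j}{\sup_{k\ge m_j}\theta_k}\to\infty .\qquad\square$$

**Lemma 3.9.**

1. *Consider windows of level $c$ with $\tau_j\to\infty$. Suppose that $f_k\ge c$ on these windows for large $j$, or that $q(c)$ lies in the closure of $\{x\in C:f(x)<c\}$. Then $x_{n_j}\to q(c)$ strongly, $f(q(c))=c$, and $q(c)$ is stationary.*
2. *If $\liminf f_n<c<\limsup f_n$, then $f(q(c))=c$ and $q(c)$ is stationary.*

*Proof.* (1) Since $c\ge0$, the point $q=q(c)$ is defined. For any choice of $k_j\in[m_j,n_j]$, every weak cluster point of $\{x_{k_j}\}$ belongs to $C_c$. Hence $\langle Fq,q-x_k\rangle\le o(1)$. By (2.3), Lemma 3.7 and the Lipschitz continuity of $F$, there is $M$ such that

$$\langle Fx_k,z-x_k\rangle\le-\eta\|x_k-z\|^2+M\|z-q\|+o(1)$$

for all $z\in C$ with $\|z-q\|\le1$.

Under the first hypothesis, apply (3.6) with $z=q$. Under the second, apply it to points $z$ with $f(z)<c$ to obtain

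$$\limsup_j\|x_{n_j}-z\|^2\le M\|z-q\|/\eta,$$

and let $z\to q$. In both cases $x_{n_j}\to q$, and so $f(q)=c$.

The same argument applies to any subwindows $[m_j,k_j]$ of length at least $\tau_j/2$. Thus $x_k\to q$ uniformly over all such endpoints $k$. These endpoints form windows whose lengths tend to infinity. By Lemma 3.8(2), $q$ is stationary.

(2) Let $j$ be so large that $c+1/j<\limsup f_n$. Choose $l\ge j$ such that $f_l<c$, and such that $a_k\le1$ and $e_k\le j^{-2}$ for all $k\ge l$. Let $n_j$ be the first index after $l$ with $f_{n_j}\ge c+1/j$. Let $m_j-1$ be the last index before $n_j$ at which $f_k<c$.

By (3.3), $f_{k+1}\le f_k+j^{-2}a_k$ for $k\ge l$. Hence $c\le f_k\le c+j^{-1}+j^{-2}$ on $[m_j,n_j]$, and

$$j^{-1}-j^{-2}\le f_{n_j}-f_{m_j}\le j^{-2}\tau_j .$$

Thus $\tau_j\ge j-1$, and part (1) applies. $\square$

### The Proof of Theorem 3.3

By Proposition 2.1(1), every stationary point has value $0$. If $\{f_n\}$ did not converge, Lemma 3.9(2) would give a stationary point with positive value. Hence $f_n\to c$ for some $c\ge0$, and the standard windows have level $c$.

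Suppose that $c>0$. If $q(c)$ were outside the closure of $\{x\in C:f(x)<c\}$, it would be a local minimizer with value $c$, and hence a stationary point with positive value. So $q(c)$ lies in that closure. But then Lemma 3.9(1) shows that $q(c)$ is stationary with value $c$, which is again impossible.

Therefore $c=0$, and $f_n\ge c$ for all $n$. Lemma 3.9(1), applied to the standard windows, gives $x_n\to q(0)$. Since $C_0=S$, this point is the solution of (1.5). $\square$

### The Proof of Theorem 3.4

Two further difficulties arise here. Stationary points need not be minimizers, and $f$ may be constant on a relatively open set at the limiting level.

*Step 1. The sequence $\{f_n\}$ converges.*

Suppose that the interval $J=(\liminf f_n,\limsup f_n)$ is nonempty. The function

$$v(c)=\min_{C_c}g=g(q(c))$$

is nonincreasing on $J$. By Lebesgue's theorem, it has a finite derivative at some $c\in J$. Note that $c>0$. Choose $c'\in J$ with $c'>c$, and put $q=q(c)$ and $y=q(c')$. By Lemma 3.9(2), $q$ is stationary, $f(q)=c$ and $f(y)=c'$. In particular $q\ne y$, so $\delta:=g(q)-g(y)>0$.

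Let $p\in S$. For small $t>0$ we have $f((1-t)p+ty)<c$, so Proposition 2.1(2) gives

$$(1-t)\langle\nabla f(q),p-q\rangle+t\langle\nabla f(q),y-q\rangle\le0 .$$

Both inner products are nonnegative by stationarity. Hence $\langle\nabla f(q),y-q\rangle=0$.

For every $\varepsilon>0$ and all sufficiently small $t>0$, it follows that $f(q+t(y-q))\le c+\varepsilon t$. By convexity of $g$,

$$v(c+\varepsilon t)\le v(c)-t\delta .$$

Thus $v'(c)\le-\delta/\varepsilon$ for every $\varepsilon>0$, a contradiction.

Now write $c=\lim f_n$. By (3.3), $\|x_{n+1}-x_n\|\to0$. Put

$$E=\{n: f_n<c\}.$$

If $E$ is finite, Lemma 3.9(1) shows that $x_n\to q(c)$ and that $q(c)$ is stationary. In Steps 2–4 we assume that $E$ is infinite. Let $C^-$ be the closure of the nonempty convex set $\{x\in C:f(x)<c\}$, and let $q^-$ minimize $g$ on $C^-$.

*Step 2. The sequence $\{x_n\}$ is relatively compact in norm.*

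Fix a free ultrafilter on $\mathbb N$. In this step, limits of bounded sequences indexed by $j$ are taken along it. For an index sequence $\mathbf k=(k_j)$ tending to infinity, let $y(\mathbf k)\in C_c$ be the weak limit of $x_{k_j}$, and put

$$\chi(\mathbf k)=\lim_j\|x_{k_j}-y(\mathbf k)\|^2 .$$

Then $\lim_j\|x_{k_j}-z\|^2=\chi(\mathbf k)+\|y(\mathbf k)-z\|^2$ for every $z\in H$. It suffices to prove that $\chi$ vanishes identically, for then every subsequence has a norm cluster point.

Consider pairs $\mathbf m\le\mathbf n$ whose windows $[m_j,n_j]$ have bounded lengths, and put $\tau(\mathbf m,\mathbf n)=\lim_j\tau_j$. Call such a pair *good* if, for each $j$, either $[m_j,n_j)\cap E=\emptyset$ or $m_j\in E$. We claim that a good pair satisfies, with $z=y(\mathbf m)$,

$$\chi(\mathbf n)+\|y(\mathbf n)-z\|^2\le\chi(\mathbf m)+2\lim_j\sum_{m_j\le k<n_j}a_k\langle Fx_k,z-x_k\rangle . \tag{3.7}$$

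One of the two alternatives holds for a set of $j$ belonging to the ultrafilter.

* Under the first, $f(z)\le c\le f_k$ for $m_j\le k<n_j$. Summing (3.4) gives (3.7), because $f_k\to c$ and $e_k\to0$.
* Under the second, $z\in C^-$, since $C^-$ is weakly closed. Sum (3.4) for a point $z'\in C$ with $f(z')<c$, which satisfies $f(z')\le f_k$ for all large $k$. Then pass to the limit in $j$ and let $z'\to z$.

Every pair splits into two good pairs: cut $[m_j,n_j]$ at its first element of $E$, or at $n_j$ if there is none. Let $M$ bound both $2|\langle Fx,z-x\rangle|$ and $\|Fz\|$ for $x,z$ in the closed convex hull of the iterates. Then (3.7) gives, for every pair,

$$\chi(\mathbf n)\le\chi(\mathbf m)+M\tau(\mathbf m,\mathbf n). \tag{3.8}$$

Suppose that $\chi^*:=\sup_{\mathbf k}\chi(\mathbf k)$, which is finite, is positive. Choose $h\in(0,1)$ so small that

$$h<\eta\chi^*,\qquad \eta(M+1)h+M\sqrt{(2M+1)h}\le\tfrac12\eta\chi^* .$$

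Take $\mathbf n$ with $\chi(\mathbf n)>\chi^*-h^2$. Since $a_k\to0$ and $\sum a_k=\infty$, there is $\mathbf m\le\mathbf n$ with $\tau(\mathbf m,\mathbf n)=h$. By (3.8),

$$\chi(\mathbf k)\ge\chi^*-(M+1)h\quad\text{whenever }\mathbf m\le\mathbf k\le\mathbf n .$$

Let $(\mathbf m',\mathbf n')$ be either of the two good pieces of $(\mathbf m,\mathbf n)$, and put $z=y(\mathbf m')$. If $\mathbf m'\le\mathbf k\le\mathbf n'$, then $(\mathbf m',\mathbf k)$ is good, so (3.7) gives $\|y(\mathbf k)-z\|^2\le(2M+1)h$. By (2.3) and the choice of $h$,

$$\lim_j\langle Fx_{k_j},z-x_{k_j}\rangle\le-\eta\chi(\mathbf k)+\|Fz\|\,\|z-y(\mathbf k)\|\le-\tfrac12\eta\chi^* .$$

Choose $k_j$ to maximize $\langle Fx_k,z-x_k\rangle$ on $[m_j',n_j']$. Then (3.7) yields

$$\chi(\mathbf n')\le\chi(\mathbf m')-\eta\chi^*\tau(\mathbf m',\mathbf n').$$

Adding these inequalities for the two pieces, we get $\chi^*-h^2<\chi(\mathbf n)\le\chi^*-\eta\chi^*h$. This contradicts $h<\eta\chi^*$.

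*Step 3. We have $\liminf g(x_n)\ge g(q^-)$.*

Otherwise, the set $E'=\{n:g(x_n)\le b_0\}$ is infinite for some $b_0<g(q^-)$. It is disjoint from $E$, because $x_n\in C^-$ for $n\in E$. Hence there are indices $l_j<n_j$ tending to infinity such that $l_j\in E'$, $n_j\in E$, and no index strictly between them belongs to $E\cup E'$.

By Step 2 we may assume that $x_{l_j}\to z$ strongly. Then $f(z)=c$ and $g(z)\le b_0$. Put $m_j=l_j+1$, so that $x_{m_j}\to z$ as well. For $m_j\le k<n_j$ we have $f_k\ge f(z)$ and $g(x_k)>g(z)$. Thus (2.5) gives

$$\langle Fx_k,z-x_k\rangle\le-\frac\eta2\|x_k-z\|^2 .$$

By (3.6), $x_{n_j}\to z$. Hence $z\in C^-$, which contradicts $g(z)<g(q^-)$.

*Step 4. We have $x_n\to q^-$.*

Let $z\in C$ satisfy $f(z)<c$. By (2.5) and Step 3, Lemma 3.8(1) applies to the standard windows with $\lambda=\eta/2$ and $b=g(z)-g(q^-)$. Therefore

$$\limsup_n\|x_n-z\|^2\le\frac2\eta\big(g(z)-g(q^-)\big).$$

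Letting $z\to q^-$ gives $x_n\to q^-$. This point is stationary by Lemma 3.8(2).

In both cases, the limit $\bar x$ has value $c$ and is the unique minimizer of $g$ on a set containing $\{z\in C:f(z)<c\}$. This proves (3.2). If $\bar x\in S$, then $c=0$ and $E$ is empty, so $\bar x=q(0)$ solves (1.5). $\square$

The choice $F=I$ gives the regularized method (1.3).

**Algorithm 3.10.** Choose $x_0\in C$ and, with parameters given by Rule I or Rule II, set

$$x_{n+1}=P_C\big((1-\gamma_n\theta_n)x_n-\gamma_n\nabla f(x_n)\big),\quad n\ge0. \tag{3.9}$$

**Theorem 3.11.** *If $f$ is quasiconvex on $C$, then the sequence generated by Algorithm 3.10 converges strongly to a stationary point. If $f$ is pseudoconvex on $C$, the limit is the element of $S$ of least norm.*

*Proof.* Apply Theorems 3.4 and 3.3 with $g=\frac12\|\cdot\|^2$ and $F=I$. $\square$

We finish by examining the hypotheses.

**Proposition 3.12.** *A continuously differentiable function $f$ is pseudoconvex on $C$ if and only if it has the following property. For every closed convex $D\subset C$ on which $f$ attains its minimum, every strongly monotone Lipschitz $F:D\to H$ and every $x_0\in D$, iteration (3.1) on $D$ with Rule II converges to a minimizer of $f$ on $D$.*

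*Proof.* Pseudoconvex functions have this property by Theorem 3.3. If $f$ is not pseudoconvex, there are $x,z\in C$ with $f(z)<f(x)$ and $\langle\nabla f(x),z-x\rangle\ge0$. Take $D=[x,z]$, $Fy=y-x$ and $x_0=x$. Then $x_n=x$ for all $n$, and $x$ does not minimize $f$ on $D$. $\square$

**Example 3.13** (Theorem 3.3 fails for the two-projection method). Let

$$C=[1,3]\times[0,1],\qquad f(s,t)=t/s,\qquad Fx=x-(2,1).$$

Then $f$ is pseudoconvex with Lipschitz gradient, and $F$ has the form used in [5], with $B=I$ and $A$ constant. Here $S=[1,3]\times\{0\}$, and the solution of (1.5) is $(2,0)$.

Let $\gamma>0$ and $\theta_n\in[0,1]$, with $\theta_n\to0$ and $\sum\theta_n=\infty$. Suppose that iterates $x_n=(s_n,t_n)$ of (1.4) converge to $(2,0)$. For large $n$, the inner projection equals $(s_n+\gamma t_n/s_n^2,\,0)$. Hence $t_{n+1}=\theta_n$, and eventually

$$s_{n+1}-s_n=(1-\theta_n)\frac{\gamma\theta_{n-1}}{s_n^2}-\theta_n(s_n-2)\ge\frac\gamma5\theta_{n-1}-\frac\gamma{10}\theta_n .$$

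Summation gives $s_n\to\infty$, a contradiction. Thus (1.4) does not converge to the solution of (1.5) from any starting point.

**Example 3.14** (Theorem 3.4 fails if $F$ is not a gradient). Identify $\mathbb R^2$ with $\mathbb C$, put $\varepsilon=10^{-3}$, and let

$$C=\{|x|\le4\},\qquad f(x)=-\tfrac12\big((\operatorname{Re}x-1)_+\big)^2,\qquad Fx=(\varepsilon-i)x .$$

Then $f$ is quasiconvex, $\nabla f$ is $1$-Lipschitz, and $F$ is $\varepsilon$-strongly monotone. Use Rule I with $\gamma=1$ and any admissible $\theta_n\le\varepsilon$. The iteration is

$$x_{n+1}=P_C(\mu_nx_n+d_n),\qquad\mu_n=1-\varepsilon\theta_n+i\theta_n,\qquad d_n=(\operatorname{Re}x_n-1)_+ .$$

We have

$$\exp(-2\varepsilon\theta_n)\le|\mu_n|\le1,\qquad \theta_n/2\le\arg\mu_n\le2\theta_n,\qquad |\mu_nx_n-x_n|\le5\varepsilon .$$

The open unit disc is invariant. So is $C\cap\{\operatorname{Re}x\ge2\}$. Indeed, there $d_n\ge1$, and the point to be projected has real part at least $2d_n+1-5\varepsilon$ and modulus at most $4+d_n$, so its projection has real part at least $2$.

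Consider a step with $x_n\ne0$ and $|x_{n+1}|\le3$. The projection is then inactive. If $d_n>0$, then $\operatorname{Re}(\mu_nx_n)\ge1/2$, so translation by $d_n$ increases the modulus. Thus

$$|x_{n+1}|\ge\exp(-2\varepsilon\theta_n)|x_n|. \tag{3.10}$$

Let $\omega_n$ be the argument of $x_n$, continued through each multiplication and translation. Suppose also that $|x_n|\le3$. Along the translation, the function $\arg w+6\log|w|$ has derivative $(6\operatorname{Re}w-\operatorname{Im}w)/|w|^2\ge0$. The multiplication increases it by at least $\theta_n/2-12\varepsilon\theta_n$. Hence

$$\omega_{n+1}+6\log|x_{n+1}|\ge\omega_n+6\log|x_n|+\theta_n/4. \tag{3.11}$$

Let $U$ be the set of starting points for which some $|x_n|<1$, and let $V$ be the set for which some $|x_n|>3$. Both are nonempty and relatively open in $C$. We claim that they are disjoint.

An orbit starting in $U\cap V$ eventually stays in the unit disc, so all its terms have real part less than $2$. Let $m$ be the last index with $|x_m|>3$, and let $n$ be the first later index with $|x_n|<5/2$. By (3.10),

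$$\sum_{m<k<n}\theta_k\ge500\log(6/5)-\varepsilon>91 .$$

By (3.11), $\omega_n-\omega_{m+1}>2\pi$. So $\omega_k<2\pi l\le\omega_{k+1}$ for some integer $l$ and some $m<k<n$. Translation preserves the imaginary part, so the multiplication by $\mu_k$ must reach or cross the positive real axis. This gives $\operatorname{Re}x_k\ge\frac52\cos(2\varepsilon)>2$, a contradiction.

Since $C$ is connected, some $x_0$ lies outside $U\cup V$. Its orbit satisfies $1\le|x_n|\le3$ for all $n$, and $\omega_n\to\infty$ by (3.11). Since $|\omega_{n+1}-\omega_n|<\pi$, this orbit does not converge.

**Example 3.15** (demiclosedness can fail under the hypotheses of Theorem 3.3). In $H=\mathbb R\times\ell^2$, let $C=[-61,0]\times\{w:\|w\|\le1\}$ and

$$f(s,w)=r^3+d^4r,\qquad r=s+60\|w\|^2,\qquad d=1-\sum_{j\ge1}\Big(1-\frac1j\Big)w_j^2 .$$

This is a continuous polynomial, so its gradient is Lipschitz on $C$. Moreover, $0<d\le1$ on $C$.

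To prove pseudoconvexity, fix $x\in C$. For $d>0$, let $\psi(d)$ be the real root of $\psi^3+d^4\psi=f(x)$, and put $Q=3\psi^2+d^4\ge3|\psi|d^2$. Differentiation gives

$$Q\psi'=-4d^3\psi,\qquad Q\psi''=-\big(12d^2\psi+8d^3\psi'+6\psi\,\psi'^2\big).$$

Hence $|\psi'|\le2d$ and $|\psi''|\le28$. The gradient and Hessian of $d$ have norm at most $2$ on $C$, so the Hessian of $\psi\circ d$ has norm at most $116<120$. Therefore $\Phi=r-\psi\circ d$ is convex on $C$.

We have $\Phi(x)=0$ and $\nabla f(x)=Q\nabla\Phi(x)$ with $Q>0$. If $z\in C$ and $f(z)<f(x)$, then $\Phi(z)<0$, and so $\langle\nabla f(x),z-x\rangle<0$. Thus $f$ is pseudoconvex. Also $S\ne\emptyset$, because $C$ is weakly compact.

Let $u_j$ be the $j$th unit vector of $\ell^2$, and put $z_j=(-60,u_j)$. Then

$$\nabla f(z_j)=j^{-4}(1,120u_j)\to0 .$$

However, $z_j$ converges weakly to $(-60,0)$, where $\partial f/\partial s>0$, so this weak limit is not stationary. Hence $I-P_C(I-\gamma\nabla f)$ is not demiclosed at zero for any $\gamma>0$, and $\nabla f$ is not sequentially weakly continuous. The theorems of [5, 11, 12] do not cover this function, whereas Theorem 3.3 applies with a constant step.
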